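\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\newcommand{\T}{\mathsf{T}}

\title{A Short Proof of Eigenvalue Clustering in the Matrix-free\\
Interior Point Method for Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the preconditioner which Fountoulakis, Gondzio and Zhlobich designed for interior point methods (IPMs) in Compressed Sensing (CS). Their main theorem confines the eigenvalues of the preconditioned Newton matrix to an explicit interval around one. The original argument partitions the measurement matrix, estimates three blocks and solves an auxiliary quadratic equation.

We give a proof of a few lines which needs none of these steps. An eigenvector is compared with a single sparse unit vector, and the arithmetic--geometric mean inequality does the rest. The proof uses fewer assumptions and yields a smaller interval. For orthonormal rows and sampling ratio $\rho$, the constant $(3-\rho)^2/4$ of the original bound becomes $1/4$, and no smaller absolute constant is possible.

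\medskip\noindent
\textbf{Keywords} Matrix-free Interior Point, Preconditioning, Compressed Sensing, Restricted Isometry, Rayleigh Quotient.

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65F08, 15A42, 90C51
\end{abstract}

\section{Introduction}

A sparse signal is often recovered from $m<n$ noisy linear measurements $b\in\mathbb{R}^m$ by Basis Pursuit Denoising \cite{CDS},
\begin{equation}\label{bpdn}
\mbox{BPDN:}\qquad \min_{x\in\mathbb{R}^n}\ \tau\|x\|_1+\tfrac12\|Ax-b\|_2^2,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$ and $\tau>0$. A matrix-free IPM for \eqref{bpdn} computes its Newton directions by conjugate gradients. The Newton matrices become ill-conditioned near the solution, so the method relies on a preconditioner. The analyses closest to the present work are the following.

\begin{itemize}
\item \emph{Fountoulakis, Gondzio and Zhlobich} \cite{FGZ} obtain a preconditioner by replacing $A^\T A$ with a multiple of the identity. Their main theoretical result, Theorem~4 together with Lemma~1, bounds the distance of every preconditioned eigenvalue from one. To prove the lemma they split a quadratic form into three terms, bound these through two singular value decompositions, and solve a quadratic equation for an auxiliary parameter. The step from the lemma to the theorem is left to the reader.

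\item \emph{Dassios, Fountoulakis and Gondzio} \cite[Theorem~5.1]{DFG} extend the preconditioner to coherent and redundant dictionaries. Their bound has a different form. Its derivation also starts from three terms, whose combined estimate is then maximized by calculus.

\item \emph{Kuang et al.} \cite{KRMPA} treat a related preconditioner by classical IPM estimates. They obtain asymptotic bounds on the condition number in a neighborhood of the central path, which is a different statement from the explicit bound of \cite{FGZ}.
\end{itemize}

In this paper we prove the theorem of \cite{FGZ}, including its lemma, without splitting the quadratic form. The idea is as follows. If the part of a unit vector outside a small index set has norm $s$, then the vector obeys the restricted isometry estimate up to an error \emph{linear} in $s$. The preconditioner contains a large term \emph{quadratic} in $s$, and this term absorbs all but a small remainder of the error.

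Two ingredients are borrowed. The choice of the index set by a threshold, and the resulting lower bound on the quadratic form of the preconditioner, come from \cite{FGZ}. The linear error estimate is an instance of the inequality of Knyazev and Argentati \cite{KA}, which bounds the change of a Rayleigh quotient by the spread of the spectrum times the sine of the angle between the two vectors; see also \cite[Section~3.2]{ZAK}. Neither that inequality nor its proof by a shift of the spectrum is new. Its proof takes one line, \eqref{sine} below, so no outside result is needed. Our contribution is the observation that it replaces the whole block analysis.

Section~\ref{sec:cs} lists the assumptions on $A$, and Section~\ref{sec:ipm} introduces the Newton matrix and its preconditioner. The complete proof is in Section~\ref{sec:proof}. Section~\ref{sec:comp} compares the new bound with the original one and shows that its constant cannot be lowered.

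\section{Assumptions on Compressed Sensing Matrices}\label{sec:cs}

Throughout, $\rho=m/n\in(0,1)$. We use the two properties formulated in \cite{FGZ}. The second is a scaled form of the restricted isometry property \cite{CT}.

\begin{itemize}
\item \textbf{P1:} $\|AA^\T-I_m\|_2\le\delta$ for some $\delta\ge0$. Orthonormal rows correspond to $\delta=0$.
\item \textbf{P2} of order $l$\textbf{:} $\|\rho^{-1}B^\T B-I_l\|_2\le\delta_l$ whenever $B$ consists of $l$ columns of $A$.
\end{itemize}

We take $\delta_l>0$, since the bounds below and those of \cite{FGZ} divide by it. Put $L=1+\delta$. By \textbf{P1} the eigenvalues of $A^\T A$ lie in $[0,L]$, hence
\begin{equation}\label{shift}
\bigl\|A^\T A-\tfrac{L}{2}I_n\bigr\|_2\le\tfrac{L}{2}.
\end{equation}
Property \textbf{P2} says that
\begin{equation}\label{rip}
\bigl|\,\|Ay\|_2^2-\rho\,\bigr|\le\rho\delta_l
\quad\mbox{for every unit vector $y$ with at most $l$ nonzero entries.}
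\end{equation}

\section{Newton Systems in Matrix-free IPM}\label{sec:ipm}

The substitution $x=u-v$ with $u,v\ge0$ turns \eqref{bpdn} into a quadratic program in $2n$ variables \cite{FNW}. Let $J=[I_n\,;\,-I_n]\in\mathbb{R}^{2n\times n}$. The reduced Newton matrix of the primal--dual IPM and its preconditioner \cite[(24) and (25)]{FGZ} are
\begin{equation}\label{HP}
H=\Theta^{-1}+JA^\T AJ^\T,\qquad P=\Theta^{-1}+\rho JJ^\T .
\end{equation}
Here $\Theta=\diag(\Theta_u,\Theta_v)$ holds the ratios of the variables $u$ and $v$ to their Lagrange multipliers. We use only that $\Theta_u$ and $\Theta_v$ are diagonal $n\times n$ matrices with positive diagonal entries.

\section{Spectral Analysis of the Preconditioner}\label{sec:proof}

We start with the $n\times n$ counterparts of the matrices \eqref{HP}.

\begin{lemma}\label{lem}
Let $D=\diag(D_1,\dots,D_n)$ with all $D_j>0$, and set
\[
H_0=D^{-1}+A^\T A,\qquad P_0=D^{-1}+\rho I_n.
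\]
Fix $C>0$ and let $l$ be the cardinality of $\mathcal{B}=\{j:\ D_j^{-1}<C\}$. If $A$ satisfies \textbf{P1} and \textbf{P2} of order $l$, then
\begin{equation}\label{new}
|\lambda-1|\le\delta_l+\frac14\,\frac{(1+\delta)^2}{\rho\,\delta_l\,C}
\qquad\forall\,\lambda\in\spec(P_0^{-1}H_0).
\end{equation}
\end{lemma}

\begin{proof}
Both matrices are symmetric positive definite, so $H_0w=\lambda P_0w$ for a real unit vector $w$. Let $s$ be the norm of the part of $w$ outside $\mathcal{B}$. Then $w^\T P_0w\ge\rho+Cs^2$. We claim that
\begin{equation}\label{key}
\bigl|\,\|Aw\|_2^2-\rho\,\bigr|\le\rho\delta_l+Ls.
\end{equation}
For $s=1$ this holds because $\|Aw\|_2^2$ and $\rho$ both lie in $[0,L]$. For $s<1$, set the entries of $w$ outside $\mathcal{B}$ to zero and normalize the result to a unit vector $y$. Then $(w^\T y)^2=1-s^2$, so
\[
\|w-y\|_2\,\|w+y\|_2=\sqrt{(2-2w^\T y)(2+2w^\T y)}=2s.
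\]
Since $w$ and $y$ have equal norms, \eqref{shift} gives
\begin{equation}\label{sine}
\bigl|\,\|Aw\|_2^2-\|Ay\|_2^2\,\bigr|
=\bigl|(w-y)^\T\bigl(A^\T A-\tfrac L2I_n\bigr)(w+y)\bigr|\le Ls,
\end{equation}
and \eqref{key} follows from \eqref{rip}.

By \eqref{key} and the arithmetic--geometric mean inequality,
\[
|\lambda-1|\,w^\T P_0w=\bigl|\,\|Aw\|_2^2-\rho\,\bigr|
\le\rho\delta_l+Ls
\le\delta_l(\rho+Cs^2)+\frac{L^2}{4\delta_lC}.
\]
Dividing by $w^\T P_0w\ge\rho+Cs^2\ge\rho$ gives \eqref{new}.
\end{proof}

Lemma~1 of \cite{FGZ} assumes in addition that $m\le n/2$, and it asserts that
\begin{equation}\label{old}
|\lambda-1|\le\delta_l+\frac14\,\frac{\bigl(1+\delta-\rho+2\sqrt{1+\delta}\bigr)^2}{\rho\,\delta_l\,C}.
\end{equation}
For orthonormal rows the numerator is $(3-\rho)^2$. Because $2\sqrt{1+\delta}>\rho$, inequality \eqref{new} implies \eqref{old} for all values of the parameters, including $\delta=0$.

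The $2n\times2n$ case follows by a change of basis.

\begin{theorem}\label{thm}
Let $H$ and $P$ be given by \eqref{HP}, and form $H_0$ and $P_0$ with $D=\Theta_u+\Theta_v$. Counted with multiplicity, the eigenvalues of $P^{-1}H$ are
\begin{enumerate}
\item the number $1$, repeated $n$ times, and
\item the $n$ eigenvalues of $P_0^{-1}H_0$.
\end{enumerate}
In particular, under the assumptions of Lemma~\ref{lem} for this $D$, all of them satisfy \eqref{new} and hence \eqref{old}.
\end{theorem}

\begin{proof}
Put $V=[I_n\,;\,I_n]$ and $W=\Theta JD^{-1}$. Then $J^\T V=0$ and $J^\T W=I_n$. As $V$ has rank $n$, the square matrix $[V\ W]$ is nonsingular. Substitution in \eqref{HP} gives
\[
HV=PV,\qquad HW=JH_0,\qquad PW=JP_0 .
\]
Therefore $P^{-1}H\,[V\ W]=[V\ W]\,\diag(I_n,\,P_0^{-1}H_0)$.
\end{proof}

This proves Theorem~4 of \cite{FGZ} in full.

\section{Comparison of the Bounds}\label{sec:comp}

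Nothing in this section is needed for the proof above.

\subsection{Size of the Threshold}

For orthonormal rows and $\rho\le1/2$, the second term of \eqref{new} is smaller than that of \eqref{old} by the factor $(3-\rho)^2\ge6.25$. The worked example of \cite[Section~4]{FGZ} takes $\rho=\delta_l=1/4$ and asks for $|\lambda-1|\le17/20$. Bound \eqref{old} requires $C\approx50.4$ for $\delta=0$ and $C\approx139.7$ for $\delta=1$. Bound \eqref{new} requires only $C=20(1+\delta)^2/3$, that is, about $6.7$ and $26.7$, respectively.

\subsection{Optimality of the Constant}

Take $m=1$, $n=3$, $C>1$, $t=1/C$ and
\[
A=\bigl[\tfrac1{\sqrt2}\ \ \tfrac12\ \ \tfrac12\bigr],\qquad D^{-1}=\diag(t^2,\,C,\,C).
\]
Then $\rho=1/3$ and $l=1$, and \textbf{P1} and \textbf{P2} hold with $\delta=0$ and $\delta_1=1/2$. The right-hand side of \eqref{new} equals $\frac12+\frac32t$. The test vector $w=[\sqrt2\,;\,t\,;\,t]$ gives
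\[
\lambda_{\max}(P_0^{-1}H_0)-1\ \ge\ \frac{w^\T(H_0-P_0)w}{w^\T P_0w}
=\frac{1+6t+t^2}{2+6t+8t^2}=\frac12+\frac32\,t+\mathcal{O}(t^2).
\]
Letting $C\to\infty$ shows that the factor $1/4$ in \eqref{new} cannot be replaced by a smaller absolute constant.

\section{Conclusions}

The clustering theorem of \cite{FGZ} follows from one comparison of Rayleigh quotients, one use of the arithmetic--geometric mean inequality and a change of basis. The three block estimates, the singular value decompositions and the auxiliary quadratic equation are not needed. Neither are the conditions $m\le n/2$ and $\delta_l<1$, which the original proof uses to bound the blocks. The shorter argument also gives a strictly smaller bound.

\begin{thebibliography}{9}

\bibitem{CT}
E.~J. Cand\`es and T.~Tao.
Decoding by linear programming.
\emph{IEEE Trans. Inform. Theory}, 51(12):4203--4215, 2005.

\bibitem{CDS}
S.~S. Chen, D.~L. Donoho, and M.~A. Saunders.
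Atomic decomposition by basis pursuit.
\emph{SIAM J. Sci. Comput.}, 20(1):33--61, 1998.

\bibitem{DFG}
I.~Dassios, K.~Fountoulakis, and J.~Gondzio.
A preconditioner for a primal-dual Newton conjugate gradients method for compressed sensing problems.
arXiv:1501.00047, 2015.

\bibitem{FNW}
M.~A.~T. Figueiredo, R.~D. Nowak, and S.~J. Wright.
Gradient projection for sparse reconstruction: application to compressed sensing and other inverse problems.
\emph{IEEE J. Sel. Topics Signal Process.}, 1(4):586--597, 2007.

\bibitem{FGZ}
K.~Fountoulakis, J.~Gondzio, and P.~Zhlobich.
Matrix-free interior point method for compressed sensing problems.
\emph{Math. Program. Comput.}, 6(1):1--31, 2014.
Numbering follows arXiv:1208.5435.

\bibitem{KA}
A.~V. Knyazev and M.~E. Argentati.
On proximity of Rayleigh quotients for different vectors and Ritz values generated by different trial subspaces.
\emph{Linear Algebra Appl.}, 415(1):82--95, 2006.

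\bibitem{KRMPA}
W.~Kuang, V.~Rao, A.~Montoison, F.~Pacaud, and M.~Anitescu.
Recovering sparse DFT from missing signals via interior point method on GPU.
arXiv:2502.04217, 2025.

\bibitem{ZAK}
P.~Zhu, M.~E. Argentati, and A.~V. Knyazev.
Bounds for the Rayleigh quotient and the spectrum of self-adjoint operators.
\emph{SIAM J. Matrix Anal. Appl.}, 34(1):244--256, 2013. arXiv:1207.3240.

\end{thebibliography}

\end{document}
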